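# Under Positivity, Five Players Determine the Hodge-Theoretic Shapley Value and Four Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim (2021) characterized the Hodge-theoretic Shapley value, on an infinite universe of players, by efficiency, linearity, symmetry, a null-player condition and a new independency axiom. We keep the first four axioms and determine how far the fifth can be weakened. Suppose it is required only on the pure bargaining games whose sizes lie in a set $M\subseteq\{2,3,\dots\}$. Without further assumptions, no size can be omitted. If payoffs to coalition members are uniformly bounded, uniqueness holds exactly when $\sum_{m\in M}1/m=\infty$. If the rule is positive, meaning that members never pay in a monotone game, uniqueness holds exactly when $M$ contains three sizes larger than two. For positive rules one five-player game suffices, while an explicit example shows that all games with at most four players together do not. Finally, a positive rule that satisfies independency within $\varepsilon\le1$ on normalized games with at most five players is within $O(\min\{n^{3/4}\varepsilon^{1/2},n^{1/2}\varepsilon^{2/5}\})$ of the Hodge-theoretic value on normalized $n$-player games. We prove a matching lower bound for $n>5$.

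*Keywords: Cooperative game, Shapley value, Hodge theory, independency axiom, positivity, moment problem, stability*

*JEL classification: C71. MSC2020 classification: 91A12, 44A60, 41A36*

## 1. Introduction

The value of Shapley (1953) is the standard way to divide the worth of a grand coalition, and much of its authority comes from the short list of axioms that forces it. When the value is extended to a new setting, it is therefore important to know how much must be added to that list.

Stern and Tettenhorst (2019) extended the value to the setting in which only a partial coalition forms. Their allocation solves a Poisson equation on the graph of coalitions, and it assigns payoffs to members and outsiders alike. Lim (2021) characterized it by four analogues of Shapley's axioms and one new axiom, *independency*. An equivalent axiom appears under the name *reflection* in Lim (2022). It says that the average of a player's payoffs inside and outside a coalition does not depend on the coalition. This is a strong requirement, and it is imposed in every game of every size. Lim's uniqueness proof invokes it once for each size, on the pure bargaining game.

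This leaves two questions. First, in how many games is independency really needed? Second, if it is needed only in small games, what follows when it holds there only approximately?

We answer both, keeping Lim's first four axioms and his infinite universe of players. With no further assumption, his proof cannot spare a single bargaining game. If members' payoffs are uniformly bounded, a set of sizes suffices exactly when its reciprocals have infinite sum. Thus the primes suffice and the squares do not. If members' payoffs are nonnegative in monotone games, any three sizes larger than two suffice, and no two sizes do. Under this positivity condition, independency in one five-player game implies independency in all games, and five cannot be replaced by four. For positive rules we also find, up to constant factors, the largest error that approximate independency in small games permits in an $n$-player game. To our knowledge, no earlier characterization of this value confines independency to games of bounded size.

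Our methods have several precedents. Path integrals of the multilinear extension are due to Owen (1972). Dubey, Neyman and Weber (1981) represented semivalues on an infinite universe by probability measures. Haimanko (2000) represented values that are symmetric within infinite types by random paths. Our representation theorem adapts these ideas to two types, members and outsiders, with positivity for members only. The principle that positivity lets three test functions determine an operator or a measure goes back to Korovkin (1960) and the theory of Chebyshev systems (Karlin and Studden, 1966). The quartic and cubic test polynomials used below are of the kind used by Henrion, Korda and Lasserre (2023, Example 1 and Lemma 2.1) to describe piecewise polynomial functions. Our contribution is the exact thresholds, the examples showing that they cannot be lowered, and the sharp stability bound.

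Section 2 reviews the value and its axioms. Section 3 states the characterization from few games. Section 4 gives the representation theorem and the four-player example. Section 5 states the stability theorem, and Section 6 concludes. The proofs are in Section 7.

## 2. Review of the Hodge-theoretic value and Lim's axioms

The universe of players is $\{1,2,\dots\}$. For a finite nonempty set $N$ of players, let
$$\mathcal G_N=\{v:2^N\to\mathbb R\mid v(\varnothing)=0\},\qquad \|v\|=\max_S|v(S)|.$$
A game is *monotone* if $v(S)\le v(T)$ whenever $S\subseteq T$. Player $i$ is *null* if $v(S\cup\{i\})=v(S)$ for all $S$. For $\varnothing\ne T\subseteq N$, the unanimity game $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. These games form a basis of $\mathcal G_N$. The game $u_N\in\mathcal G_N$ is the *pure bargaining game*. We write it as $\delta_m$ when $N=\{1,\dots,m\}$.

A *rule* $\Psi$ assigns a payoff $\Psi_i(v,S)$ to every $N$, $v\in\mathcal G_N$, $i\in N$ and $S\subseteq N$, with $\Psi_i(v,\varnothing)=0$. We call $i$ a *member* if $i\in S$ and an *outsider* otherwise. The Hodge-theoretic value $\Phi$ is the unique rule solving Poisson's equation
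$$\sum_{j\in N}\big(\Phi_i(v,S)-\Phi_i(v,S\triangle\{j\})\big)=v(S)-v(S\triangle\{i\}).$$
At $S=N$ it gives the Shapley value (Stern and Tettenhorst, 2019). Lim's axioms are the following.

**A1 (Efficiency).** $\sum_{i\in N}\Psi_i(v,S)=v(S)$.

**A2 (Linearity).** $\Psi_i(v,S)$ is linear in $v$.

**A3 (Symmetry).** $\Psi_i(v^{ij},S^{ij})=\Psi_j(v,S)$, where the superscript exchanges the roles of $i$ and $j$.

**A4 (Null-player).** If $i$ is null, $j\ne i$ and $S\subseteq N\setminus\{i\}$, then
$$\Psi_j(v,S\cup\{i\})=\Psi_j(v,S)=\Psi_j(v_{-i},S),$$
where $v_{-i}$ is the restriction of $v$ to $N\setminus\{i\}$.

**A5 (Independency).** For each $i$, the average $\frac12\big(\Psi_i(v,S)+\Psi_i(v,S\cup\{i\})\big)$ is the same for all $S\subseteq N\setminus\{i\}$.

**Theorem 2.1 (Lim, 2021).** *The rule $\Phi$ satisfies A1–A5, and no other rule does.*

Axiom A5 concerns one game at a time. For each player, take the difference between the largest and smallest values of the average in A5. The maximum of these differences over the players is the *defect* $\operatorname{def}(\Psi,v)$. We say that $\Psi$ satisfies A5 *on $v$* if $\operatorname{def}(\Psi,v)=0$.

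## 3. Characterization of $\Phi$ from few games

We consider three classes of rules.

- A rule is **admissible** if it satisfies A1–A4 in all games.
- An admissible rule is **bounded** if there is a constant $K$, independent of $N$, such that $|\Psi_i(v,S)|\le K\|v\|$ whenever $i\in S$.
- An admissible rule is **positive** if $\Psi_i(v,S)\ge0$ whenever $v$ is monotone and $i\in S$.

At $S=N$, positivity is the usual monotonicity axiom of value theory (Weber, 1988). We do not impose it on outsiders, to whom $\Phi$ itself can give negative payoffs. Theorem 4.1 shows that $\Phi$ is positive and that positive rules are bounded, so the three classes are nested.

Our first main result identifies exactly which families of bargaining games suffice in each class.

**Theorem 3.1.** *Let $M\subseteq\{2,3,\dots\}$, and consider the rules that satisfy A5 on $\delta_m$ for every $m\in M$.*

*(a) $\Phi$ is the only such admissible rule if and only if $M=\{2,3,\dots\}$.*

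*(b) $\Phi$ is the only such bounded rule if and only if $\sum_{m\in M}1/m=\infty$.*

*(c) $\Phi$ is the only such positive rule if and only if $M\setminus\{2\}$ has at least three elements.*

Three bargaining games can be combined into a single game.

**Corollary 3.2.** *A positive rule that satisfies A5 on the five-player game*
$$v^\star=u_{\{1,2,3\}}+u_{\{1,2,3,4\}}+u_{\{1,2,3,4,5\}}$$
*equals $\Phi$ on all games. On the other hand, there is a positive rule that equals $\Phi$ on every game with at most four players and differs from $\Phi$ on $\delta_5$.*

The infinite universe is essential here; see Remark 7.3.

## 4. Probabilistic representation of admissible rules

Fix $v\in\mathcal G_N$, a player $i$ and $S\subseteq N\setminus\{i\}$. Form a random coalition $R\subseteq N\setminus\{i\}$ by including, independently, each player of $S$ with probability $p$ and each remaining player with probability $q$. The expected marginal contribution
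$$f(p,q)=f_{v,i,S}(p,q)=\mathbb E\big[v(R\cup\{i\})-v(R)\big]$$
is a polynomial of degree at most $|N|-1$. For $v=\delta_m$ it is $p^{|S|}q^{m-1-|S|}$. Subscripts $p$ and $q$ will denote partial derivatives.

Let $\mathcal L$ be the set of linear functionals $\mu$ on $\mathbb R[p,q]$ with $\mu(p^k)=1/(k+1)$ for all $k\ge0$. We identify a measure with integration against it. Then $\mathcal L$ contains the set $\mathcal C$ of probability measures on $[0,1]^2$ under which $p$ is uniform. For $\mu\in\mathcal L$ define
$$\Psi^\mu_i(v,S\cup\{i\})=\mu(f),\qquad \Psi^\mu_i(v,S)=-\mu\Big(\int_0^q f_p(p,y)\,dy\Big).\tag{4.1}$$
Let $\tau(p)=\min\{p,1-p\}$, and call its graph over $[0,1]$ the *tent*. Let $\mu_*\in\mathcal C$ be the law of $(p,\tau(p))$.

**Theorem 4.1.** *The map $\mu\mapsto\Psi^\mu$ is a bijection from $\mathcal L$ onto the admissible rules. The rule $\Psi^\mu$ is bounded if and only if $\mu$ is a finite signed measure on $[0,1]^2$. It is positive if and only if $\mu\in\mathcal C$. Moreover $\Phi=\Psi^{\mu_*}$, that is,*
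$$
\begin{aligned}
\Phi_i(v,S\cup\{i\})&=\int_0^{1/2}\big(f(y,y)+f(1-y,y)\big)\,dy,\\
\Phi_i(v,S)&=\int_0^{1/2}\big(f(y,y)-f(1-y,y)\big)\,dy.
\end{aligned}\tag{4.2}
$$

A positive rule thus draws a participation rate $p$ for members and a rate $q$ for outsiders, and pays each member her expected marginal contribution. Taking $q=0$ gives the Shapley value of the subgame on the coalition. Formula (4.2) is an integral form of the Green's function formula of Stern and Tettenhorst (2019, Theorem 3.11).

**Example 4.2 (Glove game).** Let $N=\{1,2,3\}$. A coalition has worth $1$ if it contains player $1$ and another player, and worth $0$ otherwise. For $i=1$ and $S=\{2,3\}$ we have $f=2p-p^2$. Formula (4.2) gives the known values $\Phi_1(v,N)=\frac23$ and $\Phi_1(v,\{2,3\})=-\frac14$.

**Example 4.3 (Four players do not suffice).** We move mass vertically off the tent without changing any moment of degree at most three. Consider four triples $(w_j,x_j,y_j)$:

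| $w$ | $x$ | $y$ | $y-x$ | $y^2-x^2$ | $y^3-x^3$ | $x^2(y-x)$ |
|---|---|---|---|---|---|---|
| 97 | 1 | 2 | 1 | 3 | 7 | 1 |
| 7 | 14 | 15 | 1 | 29 | 631 | 196 |
| 91 | 4 | 3 | −1 | −7 | −37 | −16 |
| 1 | 1 | −12 | −13 | 143 | −1729 | −13 |

Each of the last four columns has $w$-weighted sum zero. Write $[x,y]$ for the unit mass at $(\frac12+x,\frac12-y)$, and set
$$\mu^\circ=\mu_*+\frac1{125}\sum_{\pm}\sum_{j=1}^4 w_j\int_0^{1/30}\Big([\pm\lambda x_j,\lambda y_j]-[\pm\lambda x_j,\lambda x_j]\Big)\,d\lambda .$$
All these points lie in the square, and the law of $p$ is unchanged. The mass removed from the tent has density at most $\frac1{125}\sum_jw_j/x_j=0.97$ with respect to $dp$. Hence $\mu^\circ\in\mathcal C$.

The integral of $(p-\frac12)^k(\frac12-q)^l$ changes by a multiple of
$$\big(1+(-1)^k\big)\sum_jw_jx_j^k(y_j^l-x_j^l).$$
This vanishes if $k$ is odd or $l=0$. The table covers the other cases with $k+l\le3$. By (4.1), the positive rule $\Psi^{\mu^\circ}$ equals $\Phi$ on all games with at most four players.

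However, $(p-q)^2(p+q-1)^2$ has positive integral under $\mu^\circ$ and integral zero under $\mu_*$. So the two measures differ on some monomial of degree four, and the two rules differ on $\delta_5$.

## 5. Sharp stability of the characterization

Consider the positive rules that satisfy
$$\operatorname{def}(\Psi,w)\le\varepsilon\|w\|\quad\text{for every game $w$ with at most $m$ players.}\tag{5.1}$$
Let $\omega_m(n,\varepsilon)$ be the supremum of $|\Psi_i(v,S)-\Phi_i(v,S)|$ over these rules, all $n$-player games with $\|v\|\le1$, all coalitions, and all players, including outsiders. Our second main result determines its order.

**Theorem 5.1.** *There are an absolute constant $C$ and constants $c_m>0$ with the following properties.*

*(a) For all $n>m\ge5$ and $0<\varepsilon\le1$,*
$$c_m\min\{n^{3/4}\varepsilon^{1/2},\,n^{1/2}\varepsilon^{2/5}\}\;\le\;\omega_m(n,\varepsilon)\;\le\;C\min\{n^{3/4}\varepsilon^{1/2},\,n^{1/2}\varepsilon^{2/5}\}.$$
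*The upper bound requires (5.1) only for $w=\delta_2,\dots,\delta_5$.*

*(b) For all $n\ge5$, we have $c_4\sqrt n\le\omega_4(n,0)\le C\sqrt n$. This upper bound holds for every positive rule, with no assumption on its defect.*

By (b), exact independency in all four-player games improves the worst-case error only by a constant factor. By (a), once five players are reached, testing any larger fixed number of players again gains only a constant factor.

The exponent $2/5$ comes from the apex of the tent. Shrink a perturbation like that of Example 4.3 to scale $\rho$ around the apex. It then changes the moments by $O(\rho^5)$, but it still moves mass of order $\rho$ over a distance of order $\rho$.

## 6. Conclusion

Given A1–A4 on an infinite universe, the amount of independency needed to characterize the Hodge-theoretic value depends sharply on the regularity of the rule. In general it is needed on bargaining games of every size from two onward. For bounded rules a set of sizes with divergent reciprocal sum is necessary and sufficient, and for positive rules three sizes larger than two are.

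For positive rules, the case for the Hodge-theoretic value can therefore be argued on one five-player game. Our examples mark the limits of this reduction: four players never suffice, and no fixed number of players improves the order of the stability bound. We have assumed throughout that A1–A4 hold exactly. Allowing errors in these axioms as well is a natural next question.

## 7. Proofs

We begin with the representation theorem, on which the other results rest.

### Proof of Theorem 4.1

Let $\mu\in\mathcal L$. If $S=\varnothing$, then $f_p=0$, so $\Psi^\mu$ is a rule. Axioms A2 and A3 are immediate. If $j\ne i$ is null, then $f_{v,i,S}=f_{v_{-j},i,S\setminus\{j\}}$, which gives A4.

For A1, fix $S\subseteq N$. Let $F(p,q)$ be the expected worth of a random subset of $N$ that contains members with probability $p$ and outsiders with probability $q$, independently. Then
$$F_p=\sum_{i\in S}f_{v,i,S\setminus\{i\}},\qquad F_q=\sum_{i\notin S}f_{v,i,S}.$$
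The payoffs therefore sum to
$$\mu\Big(F_p-\int_0^qF_{pq}(p,y)\,dy\Big)=\mu\big(F_p(p,0)\big)=F(1,0)-F(0,0)=v(S).$$

Conversely, let $\Psi$ be admissible. By A1 and A4, null players receive zero and can be deleted. By A2, the rule is then determined by its values on pure bargaining games. In such a game, the payoff of a member with $k$ fellow members and $l$ outsiders depends only on $(k,l)$. Indeed, A4 lets us view two bargaining games of equal size as unanimity games on the union of their player sets, where A3 applies.

Call this payoff $\mu(p^kq^l)$. By A1, $\mu\in\mathcal L$. In bargaining games, $\Psi$ and $\Psi^\mu$ agree for members by definition, and hence for outsiders by A1 and A3. So $\Psi=\Psi^\mu$, and $\mu$ is unique.

If $\mu$ is a finite signed measure, then $\Psi^\mu$ is bounded because $|f|\le2\|v\|$ on the square. If $\mu\in\mathcal C$, it is positive because $f\ge0$ for monotone games.

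For the converses, note that any function $g$ on $2^{N\setminus\{i\}}$ is the marginal contribution of $i$ in the game
$$v(R)=0,\qquad v(R\cup\{i\})=g(R)\qquad(R\subseteq N\setminus\{i\}),\tag{7.1}$$
and $\|v\|=\max|g|$. If $g\ge0$, adding the game $T\mapsto(\max g)\,|T\setminus\{i\}|$ makes $v$ monotone without changing the marginal contributions of $i$.

Given a polynomial $P$, take $|N|=2k+1$, $|S|=k$ and $g(R)=P(|R\cap S|/k,\,|R\setminus S|/k)$. Then $f$ is the $k$th Bernstein polynomial of $P$. As $k\to\infty$, these polynomials have bounded degree and converge to $P$, so $\mu(f)\to\mu(P)$. Boundedness thus gives $|\mu(P)|\le K\max_{[0,1]^2}|P|$. Positivity gives $\mu(P)\ge0$ whenever $P\ge0$ on the square, and hence the same bound with $K=1$. The theorems of Weierstrass and Riesz supply the required measure in each case. In the positive case its first marginal is uniform because $\mu\in\mathcal L$.

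Finally, for $\mu=\mu_*$, the expressions (4.1) equal the right sides of (4.2). For outsiders this follows by integrating $f_p$ over the triangle under the tent, first in $p$. Their average is $\int_0^{1/2}f(y,y)\,dy$, which does not depend on $S$. So A5 holds, and $\Psi^{\mu_*}=\Phi$ by Theorem 2.1. ∎

### Two lemmas

Let $H_d$ be the space of homogeneous polynomials of degree $d$ in $p$ and $q$. The first lemma translates A5 into a condition on moments.

**Lemma 7.1.** *Let $\mu\in\mathcal L$, $\nu=\mu-\mu_*$ and $m\ge2$.*

*(i) For $P\in H_{m-1}$, we have $|\nu(P)|\le C_P\operatorname{def}(\Psi^\mu,\delta_m)$, where $C_P$ depends only on $P$.*

*(ii) $\Psi^\mu$ satisfies A5 on $\delta_m$ if and only if $\nu$ vanishes on $H_{m-1}$.*

*(iii) For every game $w$ with at most $m$ players,*
$$\operatorname{def}(\Psi^\mu,w)\le C_m\|w\|\max_{k+l\le m-1}\big|\nu\big((p-\tfrac12)^k(q-\tfrac12)^l\big)\big|.$$

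*Proof.* Put $\mathcal Tf=\int_0^q(f_q-f_p)(p,y)\,dy$. The functional $\nu$ vanishes on polynomials in $p$ alone. By (4.1), the averages in A5 for $\Psi^\mu$ and for $\Phi$ therefore differ by $\frac12\nu(\mathcal Tf)$. The average for $\Phi$ does not depend on $S$.

For $w$ as in (iii), $\mathcal Tf$ has degree at most $m-1$ and coefficients $O_m(\|w\|)$. This proves (iii). For $\delta_m$ we have $\mathcal Tf\in H_{m-1}$, which proves the "if" part of (ii).

The numbers $\gamma_k=\nu(\mathcal T(p^kq^{m-1-k}))$ differ from one another by at most $2\operatorname{def}(\Psi^\mu,\delta_m)$. Since $\mathcal T((p+q)^{m-1})=0$, we have $\sum_k\binom{m-1}k\gamma_k=0$. Hence $|\gamma_k|\le2\operatorname{def}(\Psi^\mu,\delta_m)$ for every $k$.

The map $f\mapsto f_q-f_p$ sends $H_{m-1}$ onto $H_{m-2}$. So each $P\in H_{m-1}$ equals $P(p,0)+\mathcal Tf$ for some $f\in H_{m-1}$. This proves (i) and the rest of (ii). ∎

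The second lemma is the source of our lower bounds for positive rules.

**Lemma 7.2.** *Let $3\le m_1<m_2$, let $V=H_1+H_{m_1-1}+H_{m_2-1}$, and let $V_0=\{P\in V\mid P(p,0)\equiv0\}$. Then $\{(\mu-\mu_*)|_{V_0}\mid\mu\in\mathcal C\}$ is a neighborhood of $0$ in the dual of $V_0$.*

*Proof.* The set is convex and contains $0$. If $0$ is not an interior point, there is a nonzero $P\in V_0$ with $\mu(P)\ge\mu_*(P)$ for all $\mu\in\mathcal C$. Then
$$P(p,q)\ge P(p,\tau(p))\quad\text{on }[0,1]^2,$$
since otherwise replacing $\tau$ by a suitable constant on a short interval would lower the integral. Thus $h=P_q$ is a nonzero polynomial that vanishes at $(p,\tau(p))$ for $0<p<1$.

Write $h=h_0+h_1+h_2$, with homogeneous parts of degrees $0<m_1-2<m_2-2$. Restricting to the side $q=p$ of the tent gives $h_0=0$ and $h_1(1,1)=0$. Put $k=m_2-m_1$. The homogeneous polynomial $h_2+(p+q)^kh_1$ vanishes on the side $p+q=1$, hence on an open cone, and hence identically. Therefore
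$$h=\big(1-(p+q)^k\big)(q-p)^j\,g,$$
where $j\ge1$ and $g$ is homogeneous with $g(1,1)\ne0$.

It follows that $h(\frac14,\cdot)$ has a zero of order exactly $j$ at $\frac14$, while $h(\frac12,\cdot)$ has a zero of order exactly $j+1$ at $\frac12$. Both points are interior minima of the corresponding function $P(p,\cdot)$, so both orders must be odd. This is impossible. ∎

### Proof of Theorem 3.1

By Theorem 4.1 and Lemma 7.1, we must decide in each class whether $\nu=\mu-\mu_*$ is forced to be zero when it vanishes on $H_{m-1}$ for all $m\in M$. Recall that $\nu$ always vanishes on polynomials in $p$ alone.

**(a)** If $M=\{2,3,\dots\}$, then $\nu=0$. If some $m\ge2$ is missing, take $\nu(q^{m-1})=1$ and $\nu=0$ on all other monomials.

**(b)** We use Müntz's theorem (see Borwein and Erdélyi, 1995, Section 4.2). For a set $E$ of positive integers, it states that the span of $1$ and the powers $r^e$, $e\in E$, is dense in $C[0,1]$ if and only if $\sum_{e\in E}1/e=\infty$.

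Suppose that $\sum_{m\in M}1/m=\infty$ and that $\nu$ is a finite signed measure. Let $g$ be a monomial of degree $d\ge1$, and put $r=(p+q)/2$. Then $\nu(g\,r^{m-1-d})=0$ for all $m\in M$ with $m>d+1$. By Müntz's theorem, $\nu(g\,\varphi(r))=0$ for every continuous $\varphi$ with $\varphi(0)=0$. Take $\varphi(r)=\min\{1,jr\}$ and let $j\to\infty$. Since $g(0,0)=0$, we obtain $\nu(g)=0$. Hence $\nu=0$.

Suppose instead that the sum converges. By Müntz's theorem and duality, some nonzero finite signed measure $\sigma$ on $[0,1]$ annihilates $1$, $\lambda$ and all $\lambda^m$ with $m\in M$. Define
$$\nu(P)=\int_0^1\!\int_0^\lambda\big(P(p,\lambda)-P(p,0)\big)\,dp\,d\sigma(\lambda).$$
This is a finite signed measure that vanishes on polynomials in $p$ alone. For $P\in H_{m-1}$, the inner integral is a multiple of $\lambda^m$, so $\nu$ vanishes on $H_{m-1}$ for $m\in M$. But $\nu(q^{k-1})=\int\lambda^k\,d\sigma$ is nonzero for some $k\ge2$, because $\sigma\ne0$.

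**(c)** Let $\mu\in\mathcal C$, and let $3\le m_1<m_2<m_3$ belong to $M$. Put
$$b(r)=(m_3-m_2)r^{m_1-3}-(m_3-m_1)r^{m_2-3}+(m_2-m_1)r^{m_3-3}.$$
We have $b(1)=0$, and the weighted arithmetic–geometric mean inequality gives $b(r)>0$ for every other $r>0$. So $P=(p-q)^2\,b(p+q)$ is nonnegative on the square and vanishes exactly on its two diagonals.

Since $P\in H_{m_1-1}+H_{m_2-1}+H_{m_3-1}$, we have $\mu(P)=\mu_*(P)=0$. Thus $q\in\{p,1-p\}$ almost surely under $\mu$, and in particular $q\ge\tau(p)$. Moreover,
$$\int\big(q^{m_1-1}-\tau(p)^{m_1-1}\big)\,d\mu=\nu(q^{m_1-1})=0.$$
Hence $q=\tau(p)$ almost surely, and $\mu=\mu_*$.

Otherwise $M\subseteq\{2,m_1,m_2\}$ for some $3\le m_1<m_2$. Let $\mu_0$ be the law of $(p,0)$ with $p$ uniform. By Lemma 7.2, there are $\theta>0$ and $\mu_1\in\mathcal C$ with $\mu_1-\mu_*=-\theta(\mu_0-\mu_*)$ on $V_0$. The measure $(\mu_1+\theta\mu_0)/(1+\theta)\in\mathcal C$ agrees with $\mu_*$ on $V_0$, and therefore on $V$. It gives positive mass to the line $q=0$, so it is not $\mu_*$. ∎

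**Remark 7.3.** In a universe of only $n$ players, every size $2,\dots,n$ is needed even for positive rules. Indeed, by (4.2), a member's payoff under $\Phi$ gives strictly positive weight to each of her marginal contributions. There are finitely many such weights. They remain positive if we add to $\mu_*$ a small multiple of the functional $\nu$ from part (a).

### Proof of Corollary 3.2

By A3 and A4, the condition in A5 for player $m$ in $u_{\{1,\dots,m\}}$ is equivalent to A5 on $\delta_m$. It then holds for all players in $u_{\{1,\dots,m\}}$.

Player $5$ is null in the first two summands of $v^\star$, so A5 on $v^\star$ gives A5 on $\delta_5$. By linearity we may subtract the last summand. Player $4$ then gives A5 on $\delta_4$, and in the same way player $3$ gives A5 on $\delta_3$. Now apply Theorem 3.1(c). The second assertion is Example 4.3. ∎

### Proof of the upper bounds in Theorem 5.1

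In this proof, $\lesssim$ hides an absolute constant. Let $\Psi=\Psi^\mu$ with $\mu\in\mathcal C$, and let $f$ come from an $n$-player game with $\|v\|\le1$.

*Step 1: derivatives of $f$.* Let $\pi_j\in\{p,q\}$ be the probability that $j\in R$. The variables
$$\xi_j=\frac{\mathbf 1_{j\in R}-\pi_j}{\pi_j(1-\pi_j)}$$
are independent and centered, with mean absolute value $2$ and variance $1/(\pi_j(1-\pi_j))$.

A first derivative of $f$ is the expectation of the marginal contribution times a sum of distinct $\xi_j$. For a second derivative, the sum is of products $\xi_j\xi_{j'}$ over a set of ordered pairs $j\ne j'$. Marginal contributions are at most $2$ in absolute value, so the triangle and Cauchy–Schwarz inequalities give
$$|f_p|\lesssim\min\Big\{n,\sqrt{\tfrac n{p(1-p)}}\Big\},\qquad|f_q|\lesssim\min\Big\{n,\sqrt{\tfrac n{q(1-q)}}\Big\}.$$
They also show that all second derivatives are $O(n)$ on $[\frac14,\frac34]^2$.

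From now on, expectations are taken over $(p,q)$ with law $\mu$. Write $\tau=\tau(p)$ and $D=|q-\tau|$. By (4.1), the difference between a payoff under $\Psi$ and under $\Phi$ is $\mathbb EX$, where
$$X=\int_\tau^qh(p,y)\,dy,$$
with $h=f_q$ for a member and $h=-f_p$ for an outsider. We claim that
$$|X|\lesssim D\sqrt{n/\tau}.\tag{7.2}$$
For $h=-f_p$, use $p(1-p)\ge\tau/2$. For $h=f_q$, consider the integral of $(y(1-y))^{-1/2}$ between $\tau$ and $q$. It is at most $4|\sqrt q-\sqrt\tau|\le4D/\sqrt\tau$ if $q\le\frac34$, and at most $\pi\le4\pi D$ otherwise. This proves (7.2).

Since $\tau$ is uniform on $[0,\frac12]$, (7.2) already gives the upper bound in (b).

*Step 2: consequences of a small defect.* Assume (5.1) for $\delta_2,\dots,\delta_5$, and put $\rho=\varepsilon^{1/5}$. Define
$$a=|p-\tfrac12|,\quad t=q-\tfrac12,\quad s=a+|t|,\quad d=\big|a-|t|\big|,\quad B=\{t>0\}.$$
Then $D=|t+a|$, so $D=s$ on $B$ and $D=d$ off $B$. Also $d\le s\le1$ and $\mathbb P(s\le\rho)\le2\rho$.

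Both of the functions
$$d^2s^2=(a^2-t^2)^2,\qquad Z=(t+a)^2(2a-t)=3a^2t-t^3+2a^3$$
vanish on the tent. The first is a quartic polynomial in $(p,q)$. The second is a cubic polynomial plus a function of $p$ alone. Lemma 7.1(i) therefore yields
$$\mathbb E[d^2s^2]\lesssim\rho^5,\qquad|\mathbb EZ|\lesssim\rho^5,\qquad|\mathbb E(q-\tau)|\lesssim\rho^5.\tag{7.3}$$

We also have the pointwise inequality
$$s^3\mathbf 1_B\le4Z+324\,d^2s.$$
If $d\ge s/6$, it follows from $|Z|\le2s^3$. If $d<s/6$, then $2a-t\ge2a-|t|\ge s/2-3d/2\ge s/4$. In that case $Z\ge0$, and $Z\ge s^3/4$ on $B$.

Splitting at $s=\rho$ gives $\mathbb E[d^2s]\le2\rho^4+\rho^{-1}\mathbb E[d^2s^2]\lesssim\rho^4$. The pointwise inequality, followed by the same splitting, now gives
$$\mathbb E[s^3\mathbf 1_B]\lesssim\rho^4,\qquad\mathbb E[s^2\mathbf 1_B]\lesssim\rho^3.\tag{7.4}$$
Finally, $s+\tau\ge\frac12$, so one of $s$ and $\tau$ is at least $\frac14$. Hence
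$$\frac1{s^2\tau}\lesssim\frac1{s^2}+\frac1\tau.\tag{7.5}$$

*Step 3: the bound $n^{1/2}\varepsilon^{2/5}$.* By (7.2), it suffices to prove $\mathbb E[D/\sqrt\tau]\lesssim\rho^2$.

The event $\{s\le\rho\}$ contributes at most $\rho\,\mathbb E[\tau^{-1/2}\mathbf 1_{a\le\rho}]\lesssim\rho^2$. The event $\{\tau\le\rho^4\}$ contributes at most $\mathbb E[\tau^{-1/2}\mathbf 1_{\tau\le\rho^4}]\lesssim\rho^2$.

On the remaining event $G=\{s>\rho,\ \tau>\rho^4\}$ we have $s^2\sqrt\tau\ge\rho^2/16$. By (7.4), the contribution of $G\cap B$ is at most $16\rho^{-2}\,\mathbb E[s^3\mathbf 1_B]\lesssim\rho^2$. By Cauchy–Schwarz, (7.3) and (7.5), the contribution of $G\setminus B$ is at most
$$\mathbb E[d^2s^2]^{1/2}\;\mathbb E\Big[\frac{\mathbf 1_G}{s^2\tau}\Big]^{1/2}\lesssim\rho^{5/2}\Big(\frac1\rho+\log\frac e\rho\Big)^{1/2}\lesssim\rho^2.$$

*Step 4: the bound $n^{3/4}\varepsilon^{1/2}$.* This is the smaller bound exactly when $n\le\rho^{-2}$, which we now assume. Put
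$$X'=X-h(\tfrac12,\tfrac12)(q-\tau).$$
By Step 1 and (7.3), $|\mathbb EX-\mathbb EX'|\lesssim\sqrt n\,\varepsilon$, which is within the required bound. Moreover,
$$|X'|\lesssim D\min\{ns,\sqrt{n/\tau}\}.$$
The first term in the minimum comes from the bound on second derivatives when $s\le\frac14$, and from $|h|\lesssim n$ otherwise. The second comes from (7.2).

By (7.4), $\mathbb E[|X'|\mathbf 1_B]\lesssim n\rho^3\le n^{3/4}\rho^{5/2}$. Off $B$, Cauchy–Schwarz and (7.5) give
$$
\begin{aligned}
\mathbb E\big[|X'|\mathbf 1_{B^c}\big]
&\lesssim\mathbb E[d^2s^2]^{1/2}\;\mathbb E\Big[\min\Big\{n^2,\frac n{a^2}\Big\}+\min\Big\{n^2,\frac n\tau\Big\}\Big]^{1/2}\\
&\lesssim\rho^{5/2}\big(n^{3/2}+n\log(en)\big)^{1/2}\lesssim n^{3/4}\varepsilon^{1/2}.
\end{aligned}
$$
This completes the proof of the upper bounds. ∎

### Proof of the lower bounds in Theorem 5.1

Fix $m\ge4$. In this proof constants depend only on $m$. Let $n>m$, $k=n-1$ and $I=[\frac14,\frac12]$. Let $\Pi$ be the orthogonal projection of $L^2(I)$ onto the polynomials of degree at most $m-2$.

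*Step 1: a perturbation with small moments.* Let $\psi$ be supported in $I$, with $|\psi|\le\frac14$ and $\Pi\psi=0$. For $0<\kappa\le1$, let $\mu_\kappa\in\mathcal C$ be the law of $(p,\tau(p)+\kappa\psi(p))$. For each monomial $P$ of degree at most $m-1$,
$$(\mu_\kappa-\mu_*)(P)=\kappa\int_IP_q(p,p)\,\psi(p)\,dp+O(\kappa^2)=O(\kappa^2),$$
uniformly in $\psi$.

Apply Lemma 7.2 with $(m_1,m_2)=(3,4)$. It gives a constant $A$, independent of $\psi$ and $\kappa$, and a measure $\mu'\in\mathcal C$ such that
$$A\kappa^2(\mu'-\mu_*)=-(\mu_\kappa-\mu_*)$$
on all polynomials of degree at most three. Put
$$\mu=\frac{\mu_\kappa+A\kappa^2\mu'}{1+A\kappa^2}\in\mathcal C,\qquad\nu=\mu-\mu_*.$$
The moments of $\nu$ vanish up to degree three, and they are $O(\kappa^2)$ up to degree $m-1$.

*Step 2: shrinking toward the apex.* For $0<\eta\le1$, let $\Gamma$ be the homothety with ratio $\eta$ and center $(\frac12,\frac12)$. Write $\Gamma_\#$ for the image of a measure under $\Gamma$, and put
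$$\tilde\mu=\mu_*+\eta\,\Gamma_\#\nu.$$
The measure $\eta\,\Gamma_\#\mu_*$ is the restriction of $\mu_*$ to $\{|p-\frac12|\le\eta/2\}$. Hence $\tilde\mu\in\mathcal C$, and $\Psi=\Psi^{\tilde\mu}$ is positive.

If $P$ is a monomial of degree $j$ in $p-\frac12$ and $q-\frac12$, then $(\tilde\mu-\mu_*)(P)=\eta^{j+1}\nu(P)$. By Lemma 7.1(iii), every game $w$ with at most $m$ players satisfies
$$\operatorname{def}(\Psi,w)\le C_1\kappa^2\eta^5\|w\|.\tag{7.6}$$
When $m=4$, this defect is zero.

*Step 3: a game that detects the perturbation.* Take $S=N\setminus\{i\}$, so that $f$ depends on $p$ only, and set
$$\zeta(p)=k^{-1/2}f'\big(\tfrac12+\eta(p-\tfrac12)\big).$$
We claim that there is a constant $L\ge1$ with the following property. Whenever $\min\{1,L/\sqrt k\}\le\eta\le1$, some $n$-player game with $\|v\|\le1$ satisfies
$$\max_{[0,1]}|\zeta|\lesssim1,\qquad\|\zeta-\Pi\zeta\|_{L^2(I)}\gtrsim1.\tag{7.7}$$

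If $k>L^2$, use the game (7.1) with $g(R)=\sin\big(\theta(|R|-k/2)\big)$, where $\theta=k^{-1/2}$. Then $f(p)=\operatorname{Im}z^k$, where
$$z=\cos\tfrac\theta2+\sqrt{-1}\,(2p-1)\sin\tfrac\theta2.$$
Uniformly for $p\in[0,1]$,
$$\log z=\sqrt{-1}\,\theta(p-\tfrac12)-\tfrac12\theta^2p(1-p)+O(\theta^3).$$
Since $f'=2k\sin(\theta/2)\operatorname{Re}z^{k-1}$, we obtain, with $x=\frac12+\eta(p-\frac12)$,
$$\zeta(p)=e^{-x(1-x)/2}\cos\big(\eta\sqrt k\,(p-\tfrac12)\big)+O(1/L).$$
The frequency $\eta\sqrt k$ is at least $L$. The amplitude lies in $[e^{-1/8},1]$ and has bounded derivative. For large $L$, therefore, $\|\zeta\|_{L^2(I)}$ is bounded below by an absolute constant, while integration by parts gives $\|\Pi\zeta\|_{L^2(I)}=O(1/L)$. Fix $L$ large enough that (7.7) follows.

For the finitely many $k\le L^2$ we have $\eta=1$, and we take $v=\delta_n$. Then $\zeta=\sqrt k\,p^{k-1}$ has degree $n-2>m-2$, so (7.7) holds again. This proves the claim.

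Now choose $\psi=c'(\zeta-\Pi\zeta)\mathbf 1_I$ in Step 1. By (7.7), a small enough constant $c'>0$ ensures $|\psi|\le\frac14$, and
$$\int\psi\zeta=c'\|\zeta-\Pi\zeta\|_{L^2(I)}^2\gtrsim1.$$
By (4.1), and because $\nu$ vanishes on functions of $p$ alone,
$$
\begin{aligned}
\Phi_i(v,S)-\Psi_i(v,S)&=(\tilde\mu-\mu_*)\big(qf'(p)\big)=\eta^2\sqrt k\;\nu\big(q\,\zeta(p)\big)\\
&=\eta^2\sqrt k\;\frac{\kappa\int\psi\zeta+O(\kappa^2)}{1+A\kappa^2}.
\end{aligned}
$$
So there is a constant $\kappa_0\in(0,1]$ such that, for all $\kappa\le\kappa_0$,
$$\Phi_i(v,S)-\Psi_i(v,S)\gtrsim\kappa\,\eta^2\sqrt n.\tag{7.8}$$

*Step 4: choice of parameters.* For $m=4$, take $\eta=1$ and $\kappa=\kappa_0$. The defect is zero, and (7.8) gives the lower bound in (b).

For $m\ge5$, take
$$\eta=\max\big\{\varepsilon^{1/5},\,\min\{1,L/\sqrt k\}\big\},\qquad\kappa=c_0\,\varepsilon^{1/2}\eta^{-5/2},$$
where $0<c_0\le\kappa_0$ and $C_1c_0^2\le1$. Then $\kappa\le\kappa_0$, and (7.6) gives (5.1). Since $\eta\lesssim\max\{\varepsilon^{1/5},n^{-1/2}\}$, (7.8) yields
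$$\omega_m(n,\varepsilon)\gtrsim\sqrt{n\varepsilon/\eta}\gtrsim\min\{n^{3/4}\varepsilon^{1/2},\,n^{1/2}\varepsilon^{2/5}\}.$$
This is the lower bound in (a). ∎
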